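\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\textbf{\alph*}),leftmargin=0.9cm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gf}{\varphi}
\newcommand{\env}{\varphi^p_\gamma}
\newcommand{\prox}{\operatorname{prox}^p_{\gamma\varphi}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Sharp inexactness criteria for high-order proximal-point methods\\ in nonconvex optimization}
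\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On convex problems, the inexact proximal-point method converges whenever its errors $\delta_k$ are summable. We determine what replaces this rule for nonsmooth, nonconvex, subanalytic costs, both for the high-order proximal-point algorithm (HiPPA) of any order $p>1$ and for its boosted version. Let $\theta_+$ and $\theta_-$ be Kurdyka--{\L}ojasiewicz exponents of the cost above and below the critical level. The condition $\sum_k\delta_k^\alpha<\infty$ guarantees convergence of bounded runs of HiPPA if and only if $\alpha\le\min\{1,2p(1-\min\theta_\pm)\}$. For Boosted HiPPA, it does so if and only if $\alpha\le\min\{1,p(1-\max\theta_\pm)\}$. In particular, summable errors are safe for the classical proximal-point method exactly up to the exponent $3/4$. Convergent runs may have infinite length, so the usual finite-length argument cannot give the first result. We use instead a version of Euler's identity for homogeneous functions, which we prove for every subanalytic function.
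\end{abstract}

\section{Introduction}

We consider the nonsmooth and nonconvex problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \gf(x)
\end{equation}
under the following standing assumptions.

\begin{assumption}[Basic assumptions]\label{ass}\leavevmode
\begin{enumerate}
\item The cost $\gf:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc), and bounded below.
\item An order $p>1$ and a parameter $\gamma>0$ are fixed.
\end{enumerate}
\end{assumption}

The \emph{high-order proximal operator} and the \emph{high-order Moreau envelope} are
\[
\prox(x):=\operatorname*{argmin}_{y}\Big(\gf(y)+\frac{\nm{x-y}^p}{p\gamma}\Big),\qquad
\env(x):=\min_{y}\Big(\gf(y)+\frac{\nm{x-y}^p}{p\gamma}\Big).
\]
Proximal points can rarely be computed exactly. A \emph{run of HiPPA} with \emph{tolerances} $\delta_k\ge0$ is any sequence such that
\begin{equation}\label{eq:hippa}
\dist\big(x^{k+1},\prox(x^k)\big)\le\delta_k\qquad(k\ge0).
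\end{equation}
For $p=2$ and a convex cost with a minimizer, Rockafellar \cite{Roc} proved that $\sum_k\delta_k<\infty$ implies convergence.

Kabgani and Ahookhosh \cite{KA} built a two-level framework for \eqref{eq:problem} on this iteration and on a line-search variant, Boosted HiPPA. They showed that the order $p=1/(1-\theta)$ yields linear convergence when $\gf$ has Kurdyka--{\L}ojasiewicz (KL) exponent $\theta$. Their global convergence theorem asks for nonincreasing tolerances, a quasi-additive desingularizing function, and a summability condition on the tails of the error series. This leaves open the question that ties the two levels together: \emph{how accurately must the lower level be solved for the upper level to converge?}

\subsection{Contribution and related works}

Let $\theta_+$ and $\theta_-$ be KL exponents for values above and below the critical level (Definition~\ref{def:KL}). The paper makes three contributions.

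\begin{description}[wide,labelindent=0pt]
\item[(i) The exact summability criterion.] Put
\begin{equation}\label{eq:beta}
\beta_{\rm H}:=\min\big\{1,\,2p(1-\min\{\theta_-,\theta_+\})\big\},\qquad
\beta_{\rm B}:=\min\big\{1,\,p(1-\max\{\theta_-,\theta_+\})\big\}.
\end{equation}
On subanalytic costs with these exponents, $\sum_k\delta_k^\alpha<\infty$ forces all bounded runs of HiPPA to converge if and only if $\alpha\le\beta_{\rm H}$. For Boosted HiPPA the condition is $\alpha\le\beta_{\rm B}$ (Theorem~\ref{th:main}). When $\theta_-=\theta_+=\theta$, Rockafellar's criterion is therefore valid
\[
\text{for HiPPA iff }\ p\ge\frac1{2(1-\theta)},\qquad
\text{for Boosted HiPPA iff }\ p\ge\frac1{1-\theta}.
\]
Thus the order chosen in \cite{KA} for speed is also the least order at which Boosted HiPPA withstands all summable errors. Without boosting, half of that order suffices, and only the better of the two exponents matters.

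\item[(ii) An Euler identity for subanalytic functions.] Near any point $\bar x$ of the domain there is a function $V$, with Lipschitz gradient and quadratic growth, such that
\[
c\le\frac{\langle\nabla V(y),\zeta\rangle}{\gf(y)-\gf(\bar x)}\le C
\]
for all small subgradients $\zeta$ at nearby points $y$ with nearby values (Theorem~\ref{th:euler}). The upper bound gives the factor $2$ in $\beta_{\rm H}$, including the endpoint $\alpha=\beta_{\rm H}$. The lower bound gives the minimum of the two exponents.

\item[(iii) Monotone tolerances and local minimizers.] For nonincreasing tolerances, summability suffices for both algorithms under the classical KL property, with no quasi-additivity or tail condition (Theorem~\ref{th:boost}). The thresholds in (i) thus measure the effect of occasional poor solves. Moreover, if $p>1/(1-\theta_-)$, the limit is a local minimizer from every starting point (Corollary~\ref{cor:min}).
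\end{description}

Convergence of nonconvex proximal methods under the KL property goes back to \cite{AB,ABS}. Summable errors in the optimality condition are allowed in \cite{FGP}, provided that each step still gives sufficient decrease. When errors may raise the cost, the usual hypotheses bound tails of the error series, as in \cite{CJ,HT} for flows and in \cite{KA,LMQ} for algorithms. The recent work \cite{MP} treats iterates that cross the limiting level under a one-sided KL inequality. Inexact proximal methods under generalized convexity or monotonicity are studied in \cite{BLY,KLA}. We know of no published necessary and sufficient criterion in terms of $p$ and the KL exponents.

Our geometric tools are classical. The main one is the Lipschitz stratification of Mostowski \cite{Mos} and Parusi\'nski \cite{Par88,Par94}, which Lai and Song \cite{LS} used to prove convergence of subgradient sequences. The device of adding the tail of the errors to the cost, used in Theorem~\ref{th:boost}(b), comes from \cite{CJ,HT,KA,LMQ}.

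\subsection{Paper organization}

Section~\ref{sec:prelim} collects notation and the results we quote. Section~\ref{sec:euler} proves the Euler identity; only its final theorem is used later. Section~\ref{sec:conv} proves convergence, Section~\ref{sec:sharp} constructs the matching divergent runs, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Preliminaries and notation}\label{sec:prelim}

Norms are Euclidean, or the induced operator norms. We write $\widehat\partial\gf$ and $\partial\gf$ for the Fr\'echet and limiting subdifferentials \cite{RW}. Under Assumption~\ref{ass}, $\prox(x)$ is nonempty and compact, and
\begin{equation}\label{eq:opt}
y\in\prox(x)\quad\Longrightarrow\quad\gamma^{-1}\nm{x-y}^{p-2}(x-y)\in\widehat\partial\gf(y),
\end{equation}
where the vector is $0$ if $x=y$. A \emph{proximal fixed point} is a point $x\in\prox(x)$. The letters $c,C$ denote positive constants that may change from line to line.

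A function is \emph{subanalytic} if its graph $\{(x,\gf(x)):\gf(x)<\infty\}$ is a subanalytic set \cite{BM}. Semialgebraic and real-analytic functions are examples.

\begin{definition}[One-sided KL exponents]\label{def:KL}
Let $\gf(\bar x)<\infty$ and $\theta\in[0,1)$. We say that $\gf$ has \emph{upper exponent} $\theta$ at $\bar x$ if there are $c,\eta>0$ such that
\begin{equation}\label{eq:KL}
\nm\zeta\ge c\,|\gf(y)-\gf(\bar x)|^\theta
\end{equation}
whenever $\nm{y-\bar x}<\eta$, $\zeta\in\partial\gf(y)$, and $0<\gf(y)-\gf(\bar x)<\eta$. It has \emph{lower exponent} $\theta$ if the same holds for $-\eta<\gf(y)-\gf(\bar x)<0$.
\end{definition}

By passing to limits, it suffices to check \eqref{eq:KL} for Fr\'echet subgradients. An exponent may always be increased. The upper exponent is the classical KL exponent, whereas \cite{KA} requires both inequalities. At a local minimizer the lower exponent is $0$. Every lsc subanalytic function has both exponents at each point of its domain \cite{BDLS}.

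A partition is \emph{compatible} with a set if that set is a union of its pieces. Given a partition of $X$ into manifolds, called \emph{strata}, let $T_a$ be the tangent space at $a$ to the stratum containing $a$. A vector field $\xi$ is \emph{tangent on} $Z\subseteq X$ if $\xi(a)\in T_a$ for all $a\in Z$. In the next two facts, $X$ is a compact subanalytic set, and finitely many subanalytic subsets of $X$ are given.

\begin{fact}[Lipschitz stratification; \cite{Par94,NV}, {\cite[Proposition~1.5]{Par88}}]\label{f:lip}
There is a finite partition of $X$ into subanalytic $C^1$ submanifolds, compatible with the given subsets, with the following properties. The union $X^j$ of the strata of dimension at most $j$ is closed, and $X^0\ne\emptyset$. If $j\ge1$ and $X^{j-1}\subseteq Z\subseteq X^j$, every $K$-Lipschitz tangent field on $Z$ extends to a $CK$-Lipschitz tangent field on $X$, where $C$ depends only on the partition.
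\end{fact}

\begin{fact}[Regular cells; \cite{KP,Fis}]\label{f:cells}
There is a finite partition of $X$ into subanalytic \emph{cells}, compatible with the given subsets, such that the frontier $\overline Y\setminus Y$ of each cell $Y$ is a union of cells of smaller dimension. Each cell is a point or, in suitable linear coordinates, the graph of a $C^2$ map $g$ on a bounded open set $\mathcal O$, with $\nm{Dg}\le C$ and $\nm{D^2g}\le C/\dist(\cdot,\partial\mathcal O)$.
\end{fact}

\begin{fact}[Uniformization; {\cite[Theorem~0.1 and Section~4]{BM}}]\label{f:res}
Let $A\subseteq\R^l$ be compact and subanalytic, and let $h_1,\dots,h_k$ be polynomials. Then $A$ is the image of a compact real-analytic manifold under an analytic map $\pi$ with the following property. Near each point there are coordinates in which every $h_i\circ\pi$ is either identically zero or a monomial times a nonvanishing analytic function.
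\end{fact}

\begin{fact}[Whitney extension and regularized distance; {\cite[Chapter~VI]{Ste}}]\label{f:whit}
Let $Z\subseteq\R^l$ be nonempty and closed. The following hold with constants depending only on $l$.
\begin{enumerate}
\item Let $e:Z\to\R^l$ be $K$-Lipschitz and bounded by $K$, with $|\langle e(a),a'-a\rangle|\le K\nm{a'-a}^2$ for $a,a'\in Z$. Then there is a $C^1$ function $W$ on $\R^l$ with $W=0$ and $\nabla W=e$ on $Z$, whose gradient is $CK$-Lipschitz and bounded by $CK$.
\item With $r:=\dist(\cdot,Z)$, there is a smooth function $\tilde r$ on $\R^l\setminus Z$ such that $cr\le\tilde r\le r$ and $\nm{\nabla^k\tilde r}\le Cr^{1-k}$ for $k=1,2$.
\end{enumerate}
\end{fact}

\section{An Euler identity for subanalytic functions}\label{sec:euler}

If $\gf$ is smooth and homogeneous of degree $\mu$, then $\langle\nabla V,\nabla\gf\rangle=\mu\gf$ for $V=\frac12\nm\cdot^2$. To find a substitute in general, we look for a function on $\R^{n+1}$ whose gradient is tangent to the graph of $\gf$ and has vertical component comparable to the height. We first construct one with an extra logarithmic factor, and then remove that factor.

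In this section, $B$ is the closed ball of radius $1/4$ about the origin of $\R^{n+1}$, with points $x=(u,z)\in\R^n\times\R$. We fix a compact subanalytic set $X\subseteq B$ of dimension $n$ containing the disc $\Pi:=B\cap\{z=0\}$, and a stratification from Fact~\ref{f:lip} compatible with $\Pi$. Constants, including those in $O(\cdot)$, depend only on these data and on the choices fixed below. For a field $\xi$ on $B$, $\nm\xi_\Lip$ is the sum of its supremum norm and its Lipschitz constant. ``Tangent'' means tangent on $X$.

Let $P_a$ be the orthogonal projector onto $T_a$, and let $N_a:=I-P_a$. For $a\in X^j\setminus X^{j-1}$ with $j\ge1$, put $\varrho(a):=\dist(a,X^{j-1})$. Extending the field that vanishes on $X^{j-1}$ and equals a given unit tangent vector at $a$, we get
\begin{equation}\label{eq:verdier}
\nm{N_bP_a}\le C\nm{a-b}/\varrho(a)\qquad(b\in X).
\end{equation}
If $\dim T_a=\dim T_b$, the left side equals $\nm{N_a-N_b}$.

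Take cells $Y_1,\dots,Y_M$ from Fact~\ref{f:cells} compatible with the strata. Order them first by the dimension of the stratum containing them, and then by their own dimension. The sets $Z_m:=Y_1\cup\dots\cup Y_m$ are closed, and
\[
Y_m\subseteq X^j\setminus X^{j-1}\quad\Longrightarrow\quad X^{j-1}\subseteq Z_{m-1}\subseteq Z_m\subseteq X^j,
\]
where $Z_0=X^{-1}:=\emptyset$. For $m\ge1$, let $r_m:=\dist(\cdot,Z_m)$, let $\tilde r_m$ be its regularization, and let $\ell_m:=\log(1/\tilde r_m)$. Then $\ell_m\ge\log2$ on $B\setminus Z_m$. Set $r_0=\tilde r_0:=1$. We have
\begin{equation}\label{eq:reach}
\dist(a'-a,T_aY_m)\le C\nm{a'-a}^2/r_{m-1}(a)\qquad(a,a'\in Y_m).
\end{equation}
Indeed, write $a=(w,g(w))$, $a'=(w',g(w'))$, and $d:=\dist(w,\partial\mathcal O)$. Lifting a shortest segment from $w$ to $\partial\mathcal O$ shows that $r_{m-1}(a)\le Cd$. So \eqref{eq:reach} follows from Taylor's formula if $\nm{w'-w}\le d/2$, and is immediate otherwise.

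\subsection{A logarithmic model}

For a vector $w$, put $\Lambda(w):=w\log(1/\nm w)$, with $\Lambda(0):=0$.

\begin{lemma}[Model function]\label{lem:model}
There are $C^1$ functions $U_1,\dots,U_M$ on $B$, with sum $S$, such that:
\begin{enumerate}
\item $U_m$ is $C^2$ on $B\setminus Z_m$, where $\nm{\nabla^kU_m}\le C\ell_mr_m^{2-k}$ for $k=0,1,2$. Also, $\nm{\nabla^kU_m}\le Cr_{m-1}^{2-k}$ on $B$ for $k=0,1$.
\item For $b\in X$ and $x\in B$, the vector $\Delta:=\nabla S(x)-\nabla S(b)-\Lambda(x-b)$ satisfies $N_b\Delta=O(\nm{x-b})$. If $x-b\perp T_b$, then $\Delta=O(\nm{x-b})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $m$. Let $q:=\dist(\cdot,Y_m)^2$ and $\Omega:=\{\sqrt q<c_0r_{m-1}\}$, with $c_0\in(0,1/2)$ small. A nearest point $a$ to $x\in\Omega$ in $\overline{Y_m}$ lies in $Y_m$ and satisfies $r_{m-1}(a)\ge r_{m-1}(x)/2$. It is unique, because a second one would satisfy
\[
\nm{a'-a}^2=2\langle x-a,a'-a\rangle\le Cc_0\nm{a'-a}^2
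\]
by \eqref{eq:reach}. Moreover, \eqref{eq:reach} bounds the second fundamental form of $Y_m$ by $C/r_{m-1}$. By the inverse function theorem, the nearest-point map is $C^1$ on $\Omega$, with derivative $P^m+O(\sqrt q/r_{m-1})$. Here $P^m(x)$ is the projector onto $T_aY_m$. Thus $q$ is $C^2$ on $\Omega$, and
\[
\tfrac12\nabla^2q=I-P^m+O(\sqrt q/r_{m-1}).
\]

Choose a smooth $\psi\ge0$ with $\psi(s)=0$ for $s\le\log(2/c_0)$ and $\psi(s)=s$ for large $s$. For $0<\rho\le1$ put
\[
h:=\sqrt{q+\rho^2},\qquad\psi_m:=\psi\big(\log(\tilde r_{m-1}/h)\big),\qquad U_{m,\rho}:=\tfrac12q\,\psi_m,
\]
and extend the last two functions by zero outside $\Omega$. They are $C^2$, since they vanish outside the closed set $\{h\le c_0r_{m-1}/2\}\subseteq\Omega$. On that set, the $k$th derivative of $\log(\tilde r_{m-1}/h)$ is $O(h^{-k})$ for $k=1,2$, and $\psi_mh/r_{m-1}=O(1)$. Consequently,
\begin{equation}\label{eq:hess}
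\nabla U_{m,\rho}=O\big((1+\psi_m)\sqrt q\big),\qquad\nabla^2U_{m,\rho}=\psi_m(I-P^m)+O(1).
\end{equation}
The function $\partial_\rho U_{m,\rho}=-\frac12q\rho h^{-2}\psi'(\log(\tilde r_{m-1}/h))$ and its gradient are bounded. Hence $U_{m,\rho}$ converges in $C^1$, as $\rho\to0$, to a function $U_m$ with
\begin{equation}\label{eq:approx}
\nm{\nabla U_m-\nabla U_{m,\rho}}\le C\rho.
\end{equation}
Outside $Z_m$, $U_m$ is given by the same formula with $\rho=0$, and $\sqrt q=r_m$ on its support. This gives (a).

For (b), let $\rho:=\nm{x-b}>0$ and consider a point of the segment $[b,x]$. Since $r_m=\min\{r_{m-1},\sqrt q\}$, at this point
\[
\psi_m=\log\frac{\max\{r_{m-1},\rho\}}{\max\{r_m,\rho\}}+O(1).
\]
As $r_0=1$ and $r_M\le\rho$, the sum telescopes to $\sum_m\psi_m=\log(1/\rho)+O(1)$. Suppose $\psi_mP^m\ne0$, and let $a$ be the nearest point in $Y_m$. Then $T_aY_m\subseteq T_a$, $\nm{a-b}\le2h$, and $\varrho(a)\ge r_{m-1}(a)$. By \eqref{eq:verdier},
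\[
\psi_m\nm{P^mN_b}\le C\psi_mh/r_{m-1}=O(1).
\]
So, by \eqref{eq:hess}, the average $H$ of $\sum_m\nabla^2U_{m,\rho}$ over the segment satisfies $HN_b=\log(1/\rho)N_b+O(1)$. The same holds for $N_bH$, because $H$ is symmetric. Finally, \eqref{eq:approx} gives $\nabla S(x)-\nabla S(b)=H(x-b)+O(\rho)$, and both claims follow.
\end{proof}

The next lemma shows that this logarithmic rate of expansion is compatible with the strata.

\begin{lemma}[Logarithmic tangent vectors]\label{lem:tuple}
For any $k\le n+2$ points $b_1,\dots,b_k\in X$ there are vectors $v_i\in T_{b_i}$ such that
\[
v_i-v_j=\Lambda(b_i-b_j)+O(\nm{b_i-b_j})\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
The tuple lies in one of finitely many products $\Sigma$ of strata. Apply Fact~\ref{f:res} to $\overline\Sigma$ and to the coordinates $h$ of all differences $b_i-b_j$, viewed as linear functions of the tuple. Cover the resulting manifold by finitely many compact coordinate neighborhoods. On each of them consider the bounded field
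\[
\mathcal E:=\sum_lw_l\log(1/|w_l|)\,\partial_{w_l}.
\]
If $f=h\circ\pi=g\prod_lw_l^{\alpha_l}$ with $g$ nonvanishing, then wherever $f\ne0$,
\[
\mathcal Ef=f\big(\log(1/|f|)+\log|g|+\mathcal Eg/g\big)=f\log(1/|f|)+O(|f|).
\]
Wherever $f=0$ we have $\mathcal Ef=0$. Let $(v_1,\dots,v_k)$ be the image of $\mathcal E$ under $D\pi$ at a preimage of the tuple. It is tangent to $\Sigma$, because $\Sigma$ is open in $\overline\Sigma$. To pass from coordinates to vectors, note that $|h|\log(\nm w/|h|)\le\nm w$ for each coordinate $h$ of a vector $w$.
\end{proof}

\subsection{Making a gradient tangent}

\begin{lemma}[Correction by a gradient]\label{lem:corr}
Let $F=\lambda\nabla S+F_0$, where $\lambda\in\{0,1\}$ and $F_0$ is a Lipschitz field on $B$. Put $K:=\lambda+\nm{F_0}_\Lip$. If $F$ is tangent on $Z_m$ for some $m\ge0$, there is a $C^1$ function $W$ such that $W$ and $\nabla W$ vanish on $Z_m$, $\nm{\nabla W}_\Lip\le CK$, and $F-\nabla W$ is tangent.
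\end{lemma}

\begin{proof}
Put $e(a):=N_aF(a)$. We first claim that \emph{if $F$ is tangent on $X^{j-1}$, then $e$ is $CK$-Lipschitz on $X^j$}. This is clear for the finite set $X^0$, so let $j\ge1$ and $a,a'\in X^j\setminus X^{j-1}$.

Set $b_0:=a$. As long as $b_i$ lies in a stratum of dimension $j_i\ge1$, let $b_{i+1}$ be a nearest point to $b_i$ in $X^{j_i-1}$. The chain ends at some $b_k\in X^0$ with $k\le n$, and $b_i-b_{i+1}\perp T_{b_{i+1}}$. Apply Lemma~\ref{lem:tuple} to $a',b_0,\dots,b_k$ to obtain $v',v_0,\dots,v_k$. Put $\tau':=F(a')-\lambda v'$ and $\tau_i:=F(b_i)-\lambda v_i$. The logarithmic terms in Lemmas~\ref{lem:model}(b) and~\ref{lem:tuple} cancel, leaving
\begin{equation}\label{eq:tau}
\nm{\tau_i-\tau_{i+1}}\le CK\varrho(b_i),\qquad\nm{N_{a'}(\tau'-\tau_0)}\le CK\nm{a-a'}.
\end{equation}
Moreover, $\tau_i\in T_{b_i}$ for $i\ge1$, and in particular $\tau_k=0$.

We construct $CK$-Lipschitz tangent fields $\xi_k,\dots,\xi_1$ on $X$ with $\xi_i(b_i)=\tau_i$, starting from $\xi_k=0$. The field equal to $\xi_{i+1}$ on $X^{j_i-1}$ and to $\tau_i$ at $b_i$ is $CK$-Lipschitz, by \eqref{eq:tau} and the choice of $b_{i+1}$. Let $\xi_i$ be its extension from Fact~\ref{f:lip}. With $\xi:=\xi_1$, we obtain $\tau_0=\xi(a)+O(K\varrho(a))$.

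It follows that $\nm{e(a)}=\nm{N_a\tau_0}\le CK\varrho(a)$. This is the Lipschitz bound between $a$ and the points of $X^{j-1}$, where $e=0$. Next,
\[
e(a')-e(a)=N_{a'}(\tau'-\tau_0)+N_{a'}\big(\xi(a)-\xi(a')\big)+(N_{a'}-N_a)\big(\tau_0-\xi(a)\big).
\]
Each term is $O(K\nm{a-a'})$ by \eqref{eq:tau} and \eqref{eq:verdier}. This proves the claim.

Now suppose $F$ is tangent on $Z_m$ with $m<M$. By the claim, $e$ is $CK$-Lipschitz on $Z_{m+1}$. It vanishes on $Z_m$, so $\nm{e(a)}\le CKr_m(a)$. For $a\in Y_{m+1}$ we deduce
\[
|\langle e(a),a'-a\rangle|\le CK\nm{a'-a}^2\qquad(a'\in Z_{m+1}).
\]
Here we use $r_m(a)\le\nm{a-a'}$ when $a'\in Z_m$, and \eqref{eq:reach} with $e(a)\perp T_aY_{m+1}$ when $a'\in Y_{m+1}$. Fact~\ref{f:whit}(a) gives a function vanishing on $Z_{m+1}$ whose gradient equals $e$ there. Subtracting this gradient from $F$ gives a field of the same form that is tangent on $Z_{m+1}$. Repeat up to $Z_M=X$ and add the corrections.
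\end{proof}

\subsection{Removing the logarithm}

\begin{proposition}[A tangent gradient with bounded vertical rate]\label{prop:cap}
There is a $C^1$ function $G$ on $B$ whose gradient is Lipschitz and tangent, and such that $c\le\partial_zG(u,z)/z\le C$ for all $(u,z)\in B$ with $|z|$ small and nonzero.
\end{proposition}

\begin{proof}
A tangent field $\xi$ has vertical component $\xi_z=0$ on $\Pi$. If it is also Lipschitz on $B$, then
\begin{equation}\label{eq:vert}
|\xi_z(u,z)|\le\nm\xi_\Lip|z|.
\end{equation}
So only the lower bound needs attention. Write $L:=\log(1/|z|)$. Lemma~\ref{lem:corr} with $\lambda=1$ and $m=0$ gives $W_0$ such that $\nabla(S-W_0)$ is tangent. Since $(0,z)\perp T_{(u,0)}$, Lemma~\ref{lem:model}(b) yields
\begin{equation}\label{eq:lograte}
\partial_z(S-W_0)/z=L+O(1).
\end{equation}

We damp the summands of $S$ one at a time. For constants $K_1,\dots,K_M\ge1$, chosen in this order, and a number $T\ge1$, chosen last, put
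\[
S_m:=\sum_{i\ge m}U_i,\qquad\omega_m:=\Big(T+\sum_{i\le m}\frac{\ell_i}{K_i}\Big)^{-1}\ \text{ on }B\setminus Z_m,
\]
and $\omega_m:=0$ on $Z_m$. Outside $Z_m$ we have
\begin{equation}\label{eq:omega}
\omega_m\ell_m\le K_m,\qquad\nm{\nabla^k\log\omega_m}\le CT^{-1}r_m^{-k}\quad(k=1,2).
\end{equation}
By Lemma~\ref{lem:model}(a), $\omega_mS_{m+1}$ is $C^1$ on $B$. We prove the following by induction on $m$.

\smallskip
\emph{There are $c_m,C_m>0$, independent of $T$, such that for all large $T$ there is $G_m$ with $\nm{\nabla G_m}_\Lip\le C_m$ for which $V_m:=G_m+\omega_mS_{m+1}$ has tangent gradient and}
\begin{equation}\label{eq:ind}
\partial_zV_m/z\ge\max\{c_m,\ \omega_mL-C_m\}\qquad\text{on }(B\setminus X)\cap\{L\ge T\}.
\end{equation}

For $m=0$, take $G_0=-W_0/T$ and use \eqref{eq:lograte}. The case $m=M$ proves the proposition with $G=G_M$, because $S_{M+1}=0$ and $X$ is nowhere dense.

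Assume the statement for $m-1$. In what follows, $C$, $C'$ and $c'$ do not depend on $K:=K_m$ or on $T$.

\emph{Construction of $V_m$.} Outside $Z_m$ put
\[
\nu:=\omega_{m-1}\ell_m,\qquad\chi:=\frac{\omega_m}{\omega_{m-1}}=\frac1{1+\nu/K},
\]
and let $\chi:=0$ on $Z_m$. Then $\chi(1+\nu)\le K$, and \eqref{eq:omega} gives $\nm{\nabla^k\chi}\le C\chi T^{-1}r_m^{-k}$ for $k=1,2$.

By Lemma~\ref{lem:model}(a), $\nm{\nabla^k(\omega_{m-1}S_m)}\le C\nu r_m^{2-k}$ for $k=0,1$. Hence $\nabla G_{m-1}=\nabla V_{m-1}$ on $Z_m$, so $\nabla G_{m-1}$ is tangent there. Lemma~\ref{lem:corr} with $\lambda=0$ gives a function $E$, vanishing with its gradient on $Z_m$, such that $\nm{\nabla E}_\Lip\le C$ and $W:=G_{m-1}-E$ has tangent gradient. The remainder
\[
J:=V_{m-1}-W=E+\omega_{m-1}S_m
\]
satisfies $\nm{\nabla^kJ}\le C(1+\nu)r_m^{2-k}$ for $k=0,1$. Therefore the field $J\nabla\chi$, extended by zero on $Z_m$, is continuous and satisfies $\nm{J\nabla\chi}_\Lip\le CK/T$. Lemma~\ref{lem:corr} gives $W'$ such that $\tau:=J\nabla\chi-\nabla W'$ is tangent and
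\[
\nm{\nabla W'}_\Lip+\nm\tau_\Lip\le CK/T.
\]
Define $V_m:=W+\chi J-W'$. Its gradient
\begin{equation}\label{eq:gradV}
\nabla V_m=\chi\nabla V_{m-1}+(1-\chi)\nabla W+\tau=\nabla V_{m-1}-(1-\chi)\nabla J+\tau
\end{equation}
is tangent. Also $V_m=G_m+\omega_mS_{m+1}$, where
\[
G_m:=W-W'+\chi E+\omega_mU_m.
\]
By \eqref{eq:omega} and Lemma~\ref{lem:model}(a), the gradients of the last two terms are $O(Kr_m)$ and are locally $CK$-Lipschitz outside $Z_m$. Thus $\nm{\nabla G_m}_\Lip\le CK$.

\emph{Proof of \eqref{eq:ind}.} Let $a:=\partial_zV_{m-1}/z$ and $a':=\partial_zV_m/z$. By \eqref{eq:vert} and the first expression in \eqref{eq:gradV},
\begin{equation}\label{eq:aprime}
a'\ge\chi a-(1-\chi)C'-CK/T.
\end{equation}
For large $T$ this gives $a'\ge\omega_mL-C_{m-1}-C'-1$. For the positive lower bound we distinguish two cases.

If $\ell_m\le2L$, then $a\ge\max\{c_{m-1},\nu/2-C_{m-1}\}\ge c'(1+\nu)$. Choose $K:=\max\{1,2C'/c'\}$. Since $1-\chi=\chi\nu/K$, inequality \eqref{eq:aprime} gives
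\[
a'\ge\chi c'(1+\nu/2)-CK/T\ge c'/2-CK/T.
\]
If $\ell_m>2L$, then $\tilde r_m<z^2$, so $\nm{\nabla J}\le C(1+\ell_m)\tilde r_m\le C|z|^{3/2}$. The second expression in \eqref{eq:gradV} gives
\[
a'\ge c_{m-1}-Ce^{-T/2}-CK/T.
\]
For large $T$, both bounds exceed $c_m:=\min\{c',c_{m-1}\}/4$. This completes the induction.
\end{proof}

\begin{theorem}[Euler identity]\label{th:euler}
Let $\gf$ be subanalytic and $\gf(\bar x)<\infty$. There are $\eta,c,C>0$ and a function $V$ with Lipschitz gradient on the ball $\{\nm{x-\bar x}\le\eta\}$ such that:
\begin{enumerate}
\item $V(\bar x)=0$ and $V(x)\ge c\nm{x-\bar x}^2$ on this ball;
\item if $y$ lies in this ball, $0<|\gf(y)-\gf(\bar x)|\le\eta$, $\zeta\in\widehat\partial\gf(y)$, and $\nm\zeta\le\eta$, then
\[
c\le\frac{\langle\nabla V(y),\zeta\rangle}{\gf(y)-\gf(\bar x)}\le C.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $\bar x=0$ and $\gf(0)=0$. Let $X$ be the closure of the union of three sets: the disc $\Pi$ and the parts in $B$ of the graphs of $\gf$ and of $\nm\cdot^2$. Stratify $X$ compatibly with these sets. Take $G$ from Proposition~\ref{prop:cap}, and put $V(u):=G(u,0)-G(0,0)$.

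Let $y,\zeta$ be as in (b) and $t:=\gf(y)$. Any $C^1$ curve $(y(s),t(s))$ through $(y,t)$ in its stratum lies in the graph of $\gf$. Hence $t(s)\ge t+\langle\zeta,y(s)-y\rangle+o(|s|)$ for both signs of $s$, which shows that $(\zeta,-1)\perp T_{(y,t)}$. Since $\nabla G$ is tangent and Lipschitz,
\[
\partial_zG(y,t)=\langle\nabla_uG(y,t),\zeta\rangle=\langle\nabla V(y),\zeta\rangle+O(|t|\,\nm\zeta).
\]
This proves (b) for small $\eta$. The same argument for $\nm\cdot^2$ gives $\langle\nabla V(u),2u\rangle\ge c\nm u^2$ near $0$. Integration along rays proves (a).
\end{proof}

\section{Convergence of inexact high-order proximal-point algorithms}\label{sec:conv}

We recall Boosted HiPPA from \cite{KA}. Fix $\sigma\in(0,\frac1{p\gamma})$, $\vartheta\in(0,1)$, and tolerances $\delta_k,\varepsilon_k\ge0$. At $x^k$, the lower level returns a point $\bar x^k$ with
\begin{equation}\label{eq:oracle}
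\dist\big(\bar x^k,\prox(x^k)\big)\le\delta_k,\qquad
\Psi_k:=\gf(\bar x^k)+\frac{\nm{R^k}^p}{p\gamma}\le\env(x^k)+\varepsilon_k,
\end{equation}
where $R^k:=x^k-\bar x^k$. The upper level picks a direction $d^k$ and sets $x^{k+1}=(1-\alpha_k)\bar x^k+\alpha_k(x^k+d^k)$. Here $\alpha_k$ is the first of $1,\vartheta,\vartheta^2,\dots$ for which
\begin{equation}\label{eq:ls}
\Psi_{k+1}\le\Psi_k-\sigma\nm{R^k}^p+\varepsilon_k+\varepsilon_{k+1}.
\end{equation}
As in the convergence theory of \cite{KA}, a \emph{run of Boosted HiPPA} must satisfy $\nm{d^k}\le D\nm{R^k}$ for some constant $D$. We assume $\varepsilon_k\le\delta_k^p$, which can be arranged by enlarging $\delta_k$. Tolerances are not assumed monotone unless this is stated.

For either algorithm, choose $y^k\in\prox(x^k)$ within distance $\delta_k$ of the point returned by the lower level, which is $x^{k+1}$ for HiPPA. Put $s_k:=\nm{x^k-y^k}$. By \eqref{eq:opt}, $\gf$ has a Fr\'echet subgradient $\zeta^k$ at $y^k$, pointing along $x^k-y^k$, with $\nm{\zeta^k}=s_k^{p-1}/\gamma$.

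\begin{lemma}[Energy estimates]\label{lem:energy}
Consider a run of either algorithm with $\sum_k\delta_k<\infty$.
\begin{enumerate}
\item We have $s_k\to0$ and $\nm{x^{k+1}-x^k}\le C(s_k+\delta_k)$. The values $\gf(y^k)$ converge to some $\widehat\gf$, and each cluster point of the run is a proximal fixed point with value $\widehat\gf$. With $t_k:=\gf(y^k)-\widehat\gf$ and $E_k:=t_k+s_k^p/(p\gamma)$,
\begin{equation}\label{eq:energy}
E_{k+1}\le E_k-cs_k^p+C(\delta_k^p+\delta_{k+1}^p).
\end{equation}
\item Fix $A>0$. Call an index $k$ \emph{long} if $As_k^p\ge|t_k|$, and \emph{short} otherwise. Then $\sum_{k\ \rm long}s_k<\infty$. If $0<\kappa\le1/p$ and $\sum_k\delta_k^{p\kappa}<\infty$, then also $\sum_{k\ \rm short}s_k^p|t_k|^{\kappa-1}<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bound on $\nm{x^{k+1}-x^k}$ follows from the update rules. Inequality \eqref{eq:energy} holds with $\env(x^k)$ in place of $E_k$. For HiPPA, this is because $\env(x^{k+1})\le\gf(y^k)+\delta_k^p/(p\gamma)$. For Boosted HiPPA, combine \eqref{eq:oracle} and \eqref{eq:ls} with $\nm{R^k}^p\ge2^{1-p}s_k^p-\delta_k^p$. Since $\env$ is bounded below, $s_k\to0$ and $\env(x^k)$ converges to some $\widehat\gf$. Then $E_k=\env(x^k)-\widehat\gf$. At a cluster point $\bar x$, lower semicontinuity of $\gf$ and upper semicontinuity of $\env$ give
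\[
\gf(\bar x)\le\widehat\gf\le\env(\bar x)\le\gf(\bar x).
\]

(b) The function $g(t):=\operatorname{sign}(t)|t|^\kappa$ is increasing and satisfies $|g(t)-g(t')|\le2|t-t'|^\kappa$. By \eqref{eq:energy},
\[
g(E_k)-g(E_k-cs_k^p)\le g(E_k)-g(E_{k+1})+C(\delta_k^{p\kappa}+\delta_{k+1}^{p\kappa}).
\]
The right side has bounded partial sums. The left side is nonnegative, and for $s_k>0$ it is at least a constant times $s_k^p(|t_k|+s_k^p)^{\kappa-1}$. This proves the claim for short indices. The choice $\kappa=1/p$ proves it for long ones.
\end{proof}

\begin{theorem}[Global convergence of HiPPA]\label{th:hippa}
Let $\gf$ be subanalytic, and let $\bar x$ be a cluster point of a run of HiPPA. Suppose that $\gf$ has upper exponent $\theta$ \emph{or} lower exponent $\theta$ at $\bar x$. If
\[
\sum_k\delta_k^{\min\{1,\,2p(1-\theta)\}}<\infty,
\]
then $x^k\to\bar x$, and $\bar x$ is a proximal fixed point.
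\end{theorem}

\begin{proof}
Lemma~\ref{lem:energy} applies with $\kappa:=\min\{1/p,2(1-\theta)\}$, and $\gf(\bar x)=\widehat\gf$. Take $V,\eta,c,C$ from Theorem~\ref{th:euler}, with $\eta$ so small that \eqref{eq:KL} holds on the given side. Let $L>0$ be a Lipschitz constant of $\nabla V$, and define long and short indices with $A:=L/(c\gamma)$. Consider only large indices $k$ with $\nm{x^k-\bar x}\le\eta/2$. For these, $y^k$ and $x^{k+1}$ lie in the domain of $V$, and $|t_k|$ and $\nm{\zeta^k}$ are smaller than $\min\{1,\eta\}$.

The increments $V(x^{k+1})-V(y^k)=O(\delta_k)$ are absolutely summable. So are the increments $V(y^k)-V(x^k)=O(s_k)$ over long indices.

Let $k$ be short with $s_k>0$. Then $x^k-y^k=\gamma s_k^{2-p}\zeta^k$, and the Taylor remainder of $V$ at $y^k$ is at most $\frac L2s_k^2\le\frac{c\gamma}2s_k^{2-p}|t_k|$. Theorem~\ref{th:euler}(b) gives
\begin{equation}\label{eq:work}
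V(x^k)-V(y^k)=\lambda_ks_k^{2-p}t_k,\qquad\tfrac12c\gamma\le\lambda_k\le2C\gamma.
\end{equation}
If $t_k$ has the sign for which \eqref{eq:KL} is assumed, then $s_k^{p-1}$ is at least a constant times $|t_k|^\theta$. Hence
\[
s_k^{2-p}|t_k|=\frac{s_k^p|t_k|}{s_k^{2(p-1)}}=O\big(s_k^p|t_k|^{1-2\theta}\big)=O\big(s_k^p|t_k|^{\kappa-1}\big).
\]
These terms are summable by Lemma~\ref{lem:energy}(b). All remaining increments \eqref{eq:work} have the same sign. Thus there are $\iota\in\{-1,1\}$ and a summable sequence $e_k\ge0$ with
\begin{equation}\label{eq:oneway}
\iota\big(V(x^{k+1})-V(x^k)\big)\le e_k\qquad\text{for all large $k$ with }\nm{x^k-\bar x}\le\eta/2.
\end{equation}

Suppose that $\nm{x^k-\bar x}>\rho$ infinitely often, for some $\rho\in(0,\eta/4)$. Let $k\to\infty$ along a subsequence with $x^k\to\bar x$. Let $k_1<k<k_2$ be the nearest indices on either side at which the distance to $\bar x$ exceeds $\rho$. Then $k_1\to\infty$. Since the steps tend to zero, eventually all iterates from $k_1$ to $k_2$ lie within $2\rho$ of $\bar x$. Now $V(x^{k_1})$ and $V(x^{k_2})$ are at least $c\rho^2$, while $V(x^k)\to0$. So $V$ falls by a fixed amount from $k_1$ to $k$ and rises by a fixed amount from $k$ to $k_2$. One of these contradicts \eqref{eq:oneway}.
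\end{proof}

Boosting destroys the alignment of steps with subgradients, on which \eqref{eq:work} rests. What remains is a bound on the length, and this needs no subanalyticity.

Recall that the \emph{classical KL property} at $\bar x$ asks for $\phi'(\gf(y)-\gf(\bar x))\nm\zeta\ge1$ in place of the upper inequality \eqref{eq:KL}. Here $\phi$ is continuous and concave on $[0,\eta)$, with $\phi(0)=0$, and is $C^1$ with $\phi'>0$ on $(0,\eta)$.

\begin{theorem}[Global convergence of Boosted HiPPA]\label{th:boost}
A bounded run of either algorithm has finite length and converges to a proximal fixed point in each of the following cases:
\begin{enumerate}
\item $\gf$ has upper and lower exponent $\theta$ at every cluster point, and $\sum_k\delta_k^{\min\{1,\,p(1-\theta)\}}<\infty$;
\item $\gf$ has the classical KL property at every cluster point, and $\delta_k$ is nonincreasing and summable.
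\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:energy}(a), it suffices to prove $\sum_ks_k<\infty$. The cluster set is compact and $\gf$ is constant on it. By a finite covering, as in \cite[Lemma~6]{BST}, the assumed inequalities hold at $y^k$ for all large $k$, with one constant or one function $\phi$.

(a) Take $A=1$ and $\kappa=\min\{1/p,1-\theta\}$. For large short $k$,
\[
s_k=s_k^p/s_k^{p-1}\le Cs_k^p|t_k|^{-\theta}\le Cs_k^p|t_k|^{\kappa-1}.
\]
Lemma~\ref{lem:energy}(b) concludes the proof.

(b) Enlarging $\delta_k$ in \eqref{eq:energy}, we may assume $\delta_k>0$. With the constants of \eqref{eq:energy}, put $w_k:=2C\sum_{j\ge k}\delta_j^p$ and $H_k:=E_k+w_k$. Then $H_k-H_{k+1}\ge cs_k^p$ and $H_k\downarrow0$. Define $h(t):=\delta_j^{1-p}$ on $(2w_{j+1},2w_j]$. This function is nonincreasing, and its integral is a constant times $\sum_j\delta_j$.

Let $k$ be large with $s_k>\delta_k$. As $H_k=w_k+s_k^p/(p\gamma)+t_k$, one of three cases occurs:
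\begin{itemize}
\item $H_k\le2w_k$, and then $s_k^{1-p}\le\delta_k^{1-p}\le h(H_k)$;
\item $s_k^p/(p\gamma)\ge H_k/4$, and then $s_k^{1-p}\le CH_k^{1/p-1}$;
\item $t_k\ge H_k/4$, and then $s_k^{1-p}\le\gamma^{-1}\phi'(H_k/4)$.
\end{itemize}
In every case,
\[
s_k=s_k^p\,s_k^{1-p}\le C\int_{H_{k+1}}^{H_k}\big(h(t)+t^{1/p-1}+\phi'(t/4)\big)\,dt.
\]
The integrand is integrable near $0$, so these $s_k$ are summable. The others are at most $\delta_k$.
\end{proof}

\begin{corollary}[Convergence to local minimizers]\label{cor:min}
Let $\gf$ be subanalytic, with lower exponent $\theta$ at a cluster point $\bar x$ of a run of HiPPA. If $p>1/(1-\theta)$ and $\sum_k\delta_k<\infty$, then $x^k\to\bar x$ and $\bar x$ is a local minimizer of $\gf$.
\end{corollary}

\begin{proof}
Convergence follows from Theorem~\ref{th:hippa}. Assume $\gf(\bar x)=0$. Since $\bar x$ is a proximal fixed point, $\gf\ge-\rho^p/(p\gamma)$ on the closed ball of radius $\rho$ about $\bar x$.

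Suppose $\bar x$ is not a local minimizer. For small $\rho$, pick $x'$ with $\nm{x'-\bar x}<\rho/2$ and $\gf(x')<0$. Put $\lambda:=c(1-\theta)/2$, with $c$ from \eqref{eq:KL}. Let $y$ minimize the lsc function
\[
-\max\{-\gf,0\}^{1-\theta}+\lambda\nm{\cdot-x'}
\]
on the ball. The minimum is negative, so $\gf(y)<0$ and $|\gf(y)|^{1-\theta}>\lambda\nm{y-x'}$.

If $y$ were interior, it would be a local minimizer of $\gf+\frac34c|\gf(y)|^\theta\nm{\cdot-y}$. The sum rule for $\partial$ would then contradict \eqref{eq:KL}. Hence $\nm{y-\bar x}=\rho$, and $(\lambda\rho/2)^{1/(1-\theta)}\le\rho^p/(p\gamma)$. This fails for small $\rho$.
\end{proof}

\section{Sharpness of the criteria}\label{sec:sharp}

The examples consist of mutually tangent sheets that meet along a segment of critical points. Exact steps stay on one sheet, while a small error moves the iterate to another. Repeated changes of sheet carry the iterates along the segment.

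\subsection{Layered cost functions}

Fix rationals $\mu$ and $a$ with $1<a\le\mu/p$, and a small $\bar r\in(0,1)$. We use a polytope $Q$ and functions $f_i$ on $Q$ of the following two types, where $\iota\in\{-1,1\}$:
\begin{align*}
&({\rm H})&&Q=\{(r,v):0\le r\le\bar r,\ |v|\le1\},&&f_0=r^\mu,\quad f_{\pm1}=-(2\pm v)r^\mu;\\
&({\rm B}_\iota)&&Q=\{(r,w,v):|w|\le r\le\bar r,\ |v|\le1\},&&f_{\pm1}=\iota\big((2r\pm w)/3\big)^\mu.
\end{align*}
Put $C_1:=(6p\gamma)^{1/p}$ and $A:=2\cdot4^aC_1$. Let $\gf:=f_i$ on the \emph{sheet}
\[
M_i:=\{(u,iAr^a):u\in Q\},
\]
and $\gf:=+\infty$ off the sheets. The sheets meet only where $r=0$, and all $f_i$ vanish there. So $\gf$ is semialgebraic and continuous on its compact domain.

\begin{lemma}[Basic properties of the layered costs]\label{lem:layers}
For small $\bar r$, the following hold.
\begin{enumerate}
\item At every point of its domain, $\gf$ has upper and lower exponent $1-1/\mu$. In case $({\rm B}_1)$ it has lower exponent $0$, and in case $({\rm B}_{-1})$ it has upper exponent $0$.
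\item Let $x\in M_i$ have first coordinate $r\in(0,\bar r/4]$, and let $y\in\prox(x)$ have first coordinate $r'$. Then $y\in M_i$, $r/2\le r'\le2r$, and
\[
cr^{(\mu-1)/(p-1)}\le\nm{x-y}\le Cr^a.
\]
\item In (b), the point of any other sheet with the same $u$-coordinates as $y$ satisfies \eqref{eq:oracle} at $x$, for every $\delta\ge C_2r^a$ and $\varepsilon=\delta^p$. Here $C_2$ is a constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On each relatively open face of $Q$, the function $f_i$ is either constant or has a gradient along the face of norm at least $cr^{\mu-1}$. The second case holds on every face meeting $\{0<r<\bar r\}$. A point $y$ near $\bar x$ with $\gf(y)\ne\gf(\bar x)$ lies over a face of the second kind. Its Fr\'echet subgradients thus have norm at least $cr^{\mu-1}$. If $r>0$ at $\bar x$, this gives both exponents $0$. If $r=0$ at $\bar x$, it gives both exponents $1-1/\mu$, since $|f_i|\le3r^\mu$. In case $({\rm B}_\iota)$ one of the two inequalities is then vacuous.

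(b) Comparing $y$ with $x$ in the proximal problem gives $\nm{x-y}\le C_1\max\{r,r'\}^a$. As $a>1$ and $\bar r$ is small, $|r-r'|\le\frac12\max\{r,r'\}$. Hence $r/2\le r'\le2r$ and $\nm{x-y}\le C_1(2r)^a$. If $y$ were on another sheet, the last coordinates would differ by at least $A(r/2)^a=2C_1(2r)^a$, which is impossible. The lower bound follows from \eqref{eq:opt} and the subgradient bound in (a).

(c) The new point is within $Cr^a$ of both $y$ and $x$. The proximal objective is $O(r^{ap})$ at this point and at $y$.
\end{proof}

We call the replacement in (c) a \emph{switch}. By (b), an exact step lowers $\gf$ by an amount bounded below as long as $r$ is bounded below. So only finitely many consecutive exact steps can keep $r$ in a compact subset of $(0,\bar r/4]$.

\subsection{Divergent runs}

\begin{theorem}[Divergence under sparse errors]\label{th:div}
Let $\bar\delta_1\ge\bar\delta_2\ge\dots>0$ satisfy $\bar\delta_{j+1}/\bar\delta_j\to1$. In each of the following cases there is a bounded run that does not converge, whose $j$th inexact iteration has tolerance $\bar\delta_j$, and whose other iterations are exact:
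\begin{enumerate}
\item HiPPA on $({\rm H})$, if $\sum_j\bar\delta_j^{2/a}=\infty$;
\item Boosted HiPPA on $({\rm B}_\iota)$, for either $\iota$, if $\sum_j\bar\delta_j^{1/a}=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Consider an exact step on $M_i$ from $(r,v)$ to $(r',v')$, with $0<r\le\bar r/4$ and $|v|\le3/4$. The new point is interior to $Q$. With $\lambda:=\nm{x-y}^{p-2}/\gamma$, the optimality conditions read
\[
\lambda(v'-v)=-\partial_vf_i(r',v'),\qquad\lambda h\,(r'-r)=-\partial_rf_i(r',v').
\]
Here $h(r'-r)=r'-r+i^2A^2a\,r'^{\,a-1}(r'^{\,a}-r^a)$, so $h\in[1,2]$ for small $\bar r$. On $M_0$ we get $v'=v$ and $r'<r$. On $M_{\pm1}$ we get $r'>r$ and
\begin{equation}\label{eq:drift}
i(v'-v)=\frac{h\,r'(r'-r)}{\mu(2+iv')}\in\Big[\frac{r'^2-r^2}{6\mu},\ \frac{2(r'^2-r^2)}{\mu}\Big].
\end{equation}

Put $\rho_j:=c_*\bar\delta_{2j}^{1/a}$ with $c_*>0$ small. Then $\sum_j\rho_j^2=\infty$. Start on $M_0$ at $(r,v)=(\rho_1,0)$. Cycle $j$ uses a sign $i=\pm1$ and has two parts.
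\begin{itemize}
\item Take exact steps on $M_0$ until $r\le\rho_j/2$. At the next step, switch to $M_i$.
\item Take exact steps on $M_i$ until a proximal point has $r'\ge\rho_j$. At that step, switch to $M_0$.
\end{itemize}
Both parts terminate. By Lemma~\ref{lem:layers}(c), both switches respect the tolerance $\bar\delta_{2j}\le\bar\delta_{2j-1}$. In the second part, $r$ grows from at most $\rho_j/2$ to a value in $[\rho_j,2\rho_j]$. By \eqref{eq:drift}, $v$ moves in the direction $i$ by an amount between $\rho_j^2/(8\mu)$ and $8\rho_j^2/\mu\le1/4$.

Use $i=1$ until $v>1/2$, then $i=-1$ until $v<-1/2$, and so on. Each phase ends because $\sum_j\rho_j^2=\infty$. So the run does not converge.

(b) If $\gf(x^k+d^k)\le\gf(\bar x^k)$, then \eqref{eq:ls} accepts $\alpha_k=1$, because
\[
\Psi_{k+1}\le\gf(x^k+d^k)+\varepsilon_{k+1}\le\Psi_k-\nm{R^k}^p/(p\gamma)+\varepsilon_{k+1}.
\]
Put $\rho_j:=c_*\bar\delta_{j+j_0}^{1/a}$, so that $\sum_j\rho_j=\infty$. Below, $o(1)$ denotes quantities that are uniformly small when $c_*$ is small and $j_0$ is large.

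Stage $j$ takes place on $M_i$ with $i=(-1)^j$. On this sheet, $\gf$ is a strictly increasing function of the linear form $l:=\iota(2r+iw)$. The stage starts at a point with
\begin{equation}\label{eq:start}
(r,w)=\rho_j\big((1,\ \iota i/2)+o(1)\big).
\end{equation}
We choose the initial point in this way, with $v=0$. Draw the line in the $(r,w,v)$-space from the starting point to the target $(\rho_j,\,-\iota i\rho_j/2,\,v\pm\rho_j)$. Between these two points, $l$ falls by $(1+o(1))\rho_j$ over a length $O(\rho_j)$.

At an iterate $x^k\in M_i$ over this line, let $\bar x^k$ be an exact proximal point. It lies in $M_i$ and has a smaller value of $l$. Let $x^{k+1}$ be the point of $M_i$ over the line with that value of $l$, and put $d^k:=x^{k+1}-x^k$. Then $\gf(x^{k+1})=\gf(\bar x^k)$, and
\[
\nm{d^k}\le C|l(\bar x^k)-l(x^k)|\le D\nm{R^k}
\]
for a constant $D\ge1$ independent of $j$ and $k$. So this is a valid iteration. By Lemma~\ref{lem:layers}(b), the target is passed after finitely many steps, with overshoot $O(\rho_j^a)=o(1)\rho_j$.

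Now switch to $M_{-i}$, with $d^k=-R^k$. This respects the tolerance $\bar\delta_j$ and moves the $u$-coordinates by $o(1)\rho_j$. Since $\rho_{j+1}/\rho_j=1+o(1)$, condition \eqref{eq:start} holds for the next stage. Stage $j$ has changed $v$ by $\pm(1+o(1))\rho_j$, with a sign of our choice. We make $v$ oscillate as in (a).
\end{proof}

Let $\mathcal K(\theta_-,\theta_+)$ be the class of subanalytic costs, in any dimension, that satisfy Assumption~\ref{ass}(a) and have lower exponent $\theta_-$ and upper exponent $\theta_+$ at every point of their domain.

\begin{theorem}[Exact summability criterion]\label{th:main}
Let $p>1$, $\gamma>0$, $\theta_\pm\in[0,1)$ and $\alpha>0$, and define $\beta_{\rm H},\beta_{\rm B}$ by \eqref{eq:beta}.
\begin{enumerate}
\item Every bounded run of HiPPA with $\sum_k\delta_k^\alpha<\infty$ converges, for every cost in $\mathcal K(\theta_-,\theta_+)$, if and only if $\alpha\le\beta_{\rm H}$.
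\item The same holds for Boosted HiPPA if and only if $\alpha\le\beta_{\rm B}$.
\end{enumerate}
When the condition fails, there is a semialgebraic counterexample in dimension at most $3$ for (a), and at most $4$ for (b).
\end{theorem}

\begin{proof}
Sufficiency follows from Theorems~\ref{th:hippa} and~\ref{th:boost}(a).

If $\alpha>1$, take $\gf\equiv0$ on $\R$, $\delta_k=1/(k+1)$ and $\varepsilon_k=\delta_k^p$. Both algorithms, the second with $d^k=-R^k$, allow steps $\pm\min\{1,(p\gamma)^{1/p}\}\delta_k$. Suitable signs give a bounded oscillating run.

Suppose $\beta_{\rm H}<\alpha\le1$, and let $\theta:=\min\theta_\pm$. Then $2p(1-\theta)<\alpha$, so we can choose rationals $\mu\le1/(1-\theta)$ and $a\le\mu/p$ with $a>2/\alpha$. By Lemma~\ref{lem:layers}(a), the cost $({\rm H})$ belongs to the class. Apply Theorem~\ref{th:div}(a) with $\bar\delta_j=j^{-a/2}$, for which $\sum_j\bar\delta_j^\alpha<\infty$.

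Suppose $\beta_{\rm B}<\alpha\le1$, and let $\theta:=\max\theta_\pm$. Choose $\mu$ and $a$ in the same way, now with $a>1/\alpha$. Take $({\rm B}_1)$ if $\theta=\theta_+$, and $({\rm B}_{-1})$ otherwise. Apply Theorem~\ref{th:div}(b) with $\bar\delta_j=j^{-a}$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item If $p$ and $\theta_\pm$ are rational and the threshold $\beta$ is below $1$, we may take $\mu=1/(1-\theta)$ and $a=\mu/p$. Theorem~\ref{th:div} then gives divergence already for $\bar\delta_j=(j\log(j+1))^{-1/\beta}$. Zero tolerances can be replaced by $2^{-k}$ without changing the runs.
\item Convergence in Theorem~\ref{th:hippa} does not come from finite length. Take $({\rm H})$ with $p<\mu\le2p$, and run the cycles of Theorem~\ref{th:div}(a) with $\bar\delta_j=j^{-a}$. The errors are summable, so the run converges by Theorem~\ref{th:hippa}. Yet cycle $j$ has length at least $\rho_j/2$, and $\sum_j\rho_j=\infty$.
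\end{enumerate}
\end{remark}

\section{Conclusions}\label{sec:concl}

We determined, for every order $p$ and all one-sided KL exponents, which conditions $\sum_k\delta_k^\alpha<\infty$ make inexact high-order proximal-point methods converge on subanalytic costs. Raising the order makes both algorithms more tolerant of errors. Boosting makes them less tolerant, by the amount expressed in \eqref{eq:beta}. For $p=2$ and a two-sided exponent $\theta$, Rockafellar's criterion is valid exactly for $\theta\le3/4$ without boosting, and for $\theta\le1/2$ with it.

The results concern the upper level. Errors are measured from global proximal points, and the cost of computing these is not addressed. The divergent examples are extended-real-valued, and in the boosted case they use adversarial directions; particular direction rules may behave better. Finally, Theorem~\ref{th:boost}(b) shows that the timing of the errors matters as well as their sizes. We have not characterized the admissible tolerance sequences when their timing is prescribed.

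\begin{thebibliography}{99}\small

\bibitem{AB} H.~Attouch and J.~Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program., 116 (2009), pp.~5--16.

\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program., 137 (2013), pp.~91--129.

\bibitem{BM} E.~Bierstone and P.~D. Milman, \emph{Semianalytic and subanalytic sets}, Publ. Math. IH\'ES, 67 (1988), pp.~5--42.

\bibitem{BDLS} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota, \emph{Clarke subgradients of stratifiable functions}, SIAM J. Optim., 18 (2007), pp.~556--572.

\bibitem{BST} J.~Bolte, S.~Sabach, and M.~Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program., 146 (2014), pp.~459--494.

\bibitem{BLY} J.~M.~M. Brito, F.~Lara, and J.~Yuan, \emph{Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm}, arXiv:2611.23997, 2026.

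\bibitem{CJ} R.~Chill and M.~A. Jendoubi, \emph{Convergence to steady states in asymptotically autonomous semilinear evolution equations}, Nonlinear Anal., 53 (2003), pp.~1017--1039.

\bibitem{Fis} A.~Fischer, \emph{O-minimal $\Lambda^m$-regular stratification}, Ann. Pure Appl. Logic, 147 (2007), pp.~101--112.

\bibitem{FGP} P.~Frankel, G.~Garrigos, and J.~Peypouquet, \emph{Splitting methods with variable metric for Kurdyka--{\L}ojasiewicz functions and general convergence rates}, J. Optim. Theory Appl., 165 (2015), pp.~874--900.

\bibitem{HT} S.-Z. Huang and P.~Tak\'a\v{c}, \emph{Convergence in gradient-like systems which are asymptotically autonomous and analytic}, Nonlinear Anal., 46 (2001), pp.~675--698.

\bibitem{KA} A.~Kabgani and M.~Ahookhosh, \emph{ItsOPT: An inexact two-level smoothing framework for nonconvex optimization via high-order Moreau envelope}, arXiv:2410.19928, 2024.

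\bibitem{KLA} A.~Kabgani, F.~Lara, and M.~Ahookhosh, \emph{Robust learning meets quasar-convex optimization: Inexact high-order proximal-point methods}, arXiv:2605.08474, 2026.

\bibitem{KP} K.~Kurdyka and W.~Paw{\l}ucki, \emph{Subanalytic version of Whitney's extension theorem}, Studia Math., 124 (1997), pp.~269--280.

\bibitem{LS} L.~Lai and M.~Song, \emph{On the diameter of subgradient sequences in o-minimal structures}, arXiv:2511.06868, 2025.

\bibitem{LMQ} X.~Li, A.~Milzarek, and J.~Qiu, \emph{Convergence of random reshuffling under the Kurdyka--{\L}ojasiewicz inequality}, SIAM J. Optim., 33 (2023), pp.~1092--1120.

\bibitem{MP} B.~S. Mordukhovich and P.~P\'erez-Aros, \emph{Inexact proximal random reshuffling in nonconvex optimization}, arXiv:2611.15916, 2026.

\bibitem{Mos} T.~Mostowski, \emph{Lipschitz equisingularity}, Dissertationes Math., 243 (1985).

\bibitem{NV} N.~Nguyen and G.~Valette, \emph{Lipschitz stratifications in o-minimal structures}, Ann. Sci. \'Ec. Norm. Sup\'er., 49 (2016), pp.~399--421.

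\bibitem{Par88} A.~Parusi\'nski, \emph{Lipschitz properties of semi-analytic sets}, Ann. Inst. Fourier, 38 (1988), pp.~189--213.

\bibitem{Par94} A.~Parusi\'nski, \emph{Lipschitz stratification of subanalytic sets}, Ann. Sci. \'Ec. Norm. Sup\'er., 27 (1994), pp.~661--696.

\bibitem{Roc} R.~T. Rockafellar, \emph{Monotone operators and the proximal point algorithm}, SIAM J. Control Optim., 14 (1976), pp.~877--898.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{Ste} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\end{thebibliography}
\end{document}
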